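# A (9/4 + ε)-Approximation for Fair Correlation Clustering with No Fairness Violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair correlation clustering, the points belong to protected groups and every cluster must represent these groups in an acceptable way. For overlapping groups with arbitrary upper bounds, Ahmadian and Negahbani [3] gave an algorithm that violates the bounds, and whose ratio grows as the allowed violation shrinks. We prove the following.

- For any fixed number of possibly overlapping groups, and any rule on how many members of each group a cluster may contain, there is a polynomial-time $(9/4+\epsilon)$-approximation with no violation.
- The same ratio holds for any number of disjoint groups when every cluster must have the proportions of the whole input. The best previous ratio for $\ell$ groups was $O(\ell^{3.81})$.
- With arbitrary upper bounds and an unbounded number of groups, an $n^{1-\epsilon}$-approximation with no violation is NP-hard, even for disjoint groups.

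## 1 Introduction

When a clustering is used to make decisions about people, it matters how protected groups are spread over the clusters. Chierichetti et al. [15] proposed asking every cluster to be balanced. Bera et al. [6] extended this to overlapping groups with upper and lower bounds.

In *correlation clustering* [4], every pair of points is marked similar ($+$) or dissimilar ($-$). A partition pays one unit for each similar pair that it separates and for each dissimilar pair that it joins.

Ahmadi et al. [1] and Ahmadian et al. [2] introduced the fair version, in which groups are called *colors*. For $\ell$ disjoint colors that must appear in their global proportions, the best known ratio is $O(\ell^{3.81})$, or $O(\ell^{1.6}\log^{2.81}\ell)$ if the colors are equally frequent [10]. A ratio independent of $\ell$ is raised as an open problem in [13]. For two equally frequent colors, Friggstad and Mousavi [19] obtained $6.18$, and combining [10, 11, 20] gives $3.773+\epsilon$.

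Ahmadian and Negahbani [3] considered overlapping colors, where color $i$ may fill at most an $\alpha_i$ fraction of a cluster. Their ratio is $O(1/(\epsilon\min_i\alpha_i))$. Their clusters may exceed the bounds by a factor $1+\epsilon$, and singletons are exempt from the bounds. They suspected that some violation is needed for such a ratio.

This leaves two questions. **(1)** When can the general problem be approximated with no violation? **(2)** How close can the ratio come to the small constants known without fairness? The strongest known approach first clusters and then repairs. It turns a $\beta$-approximate clustering and a $\gamma$-approximate repair into a ratio of $\beta+\gamma+\beta\gamma$ [10]. This guarantee is at least $3$ even if both steps are solved exactly.

### 1.1 Our Result

We give one algorithm for all constraints that depend only on the number of points of each type in a cluster (Theorem 1). Its output always satisfies the constraints, and its ratio is $9/4+\epsilon$. It runs in polynomial time whenever the allowed count vectors span a space of bounded dimension. This covers the model of [3] for every fixed $\ell$ (Corollary 1), proportional fairness for every $\ell$ (Corollary 2), and arbitrary constraints on cluster sizes (Corollary 3).

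Theorem 4 shows that the bound on the dimension cannot be dropped. So the suspicion of [3] is false for a fixed number of colors and, unless P = NP, true for an unbounded number. The exponent in our running time is very large, and we do not claim that $9/4$ is optimal.

The algorithm never repairs an unfair cluster. It chooses allowed count vectors that add up to the input, places a dense *seed* in some of the clusters, and fills the remaining places arbitrarily. The difficulty is that seeds sampled from a linear program (LP) overlap. Our main tool is a random process that sorts the LP's seeds into small groups, within which they can be sampled without overlap. A potential function shows that, at a random time, a further step of the process gains almost nothing on average. This inequality pays for the overlaps between groups (Lemmas 5 and 7).

### 1.2 Related Work

**Fairness in clustering.** Casel et al. [9] study fair correlation clustering on forests. They also use the fact that, once cluster sizes are fixed, only the positive edges matter. Schwartz and Zats [24] show that on incomplete graphs no finite ratio is possible unless P = NP.

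**Correlation clustering.** The standard LP has integrality gap at least $2$ [12]. The Sherali–Adams hierarchy and the cluster LP give better ratios [8, 16, 17], currently $1.3865+\epsilon$ [20]. These roundings do not preserve the composition of clusters.

**Borrowed ideas.** Our atoms are a variant of the preclustering in [16]. Lemma 6 uses rounding by conditioning [5, 23], which was brought to correlation clustering in [17]. The labeling process combines min-wise hashing [7] with the copying rule of the voter model [22]. Independent sampling followed by contention resolution is familiar from allocation problems [18]. Guessing coarse counts on logarithmically many scales is in the spirit of [14].

## 2 Problem Definition and Preliminaries

The input is a complete graph $(V,E^+\cup E^-)$ with $n=|V|$. We write $E^+(S)$ and $E^-(S)$ for the positive and negative edges inside $S$. Let $e(S)=|E^+(S)|$, and let $e(S,T)$ count the positive edges between disjoint sets $S$ and $T$. Let $N(v)$ consist of $v$ and its positive neighbors, and let $d_v=|N(v)|$. Define

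$$f(S)=\frac12\sum_{v\in S}|N(v)\triangle S|=\binom{|S|}{2}-2e(S)+\frac12\sum_{v\in S}(d_v-1).$$

The correlation cost of a partition $\mathcal C$ is

$$\mathsf{corr}(\mathcal C)=\sum_{C\in\mathcal C}f(C)=|E^+|+\sum_{C\in\mathcal C}\left(\binom{|C|}{2}-2e(C)\right).\tag{1}$$

The vertices are partitioned into *types*. The *profile* $m(S)$ is the vector that counts the vertices of each type in $S$. For a nonnegative vector $\sigma$, we write $|\sigma|$ for the sum of its entries. The Euclidean norm is $\|\cdot\|$.

**Definition 1.** In Fair Correlation Clustering we are also given a list $\mathcal A$ of allowed nonzero profiles. A partition is *fair* if the profile of every cluster is in $\mathcal A$. The goal is a fair partition of minimum cost, and this cost is denoted $\mathrm{OPT}$. The *rank* $r$ is the dimension of the linear span of $\mathcal A$.

Some $r$ coordinates determine every vector of the span. So the span contains at most $(n+1)^r$ vectors with entries in $\{0,\dots,n\}$. Dynamic programming over these vectors decides whether a fair partition exists, and we assume that one does.

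**Definition 2.** A *plan* is a list of pairs $(S_i,\sigma_i)$ with $m(S_i)\le\sigma_i\in\mathcal A$ and $\sum_i\sigma_i=m(V)$. The sets $S_i$, called *seeds*, are disjoint and may be empty. The *value* of the plan is

$$|E^+|+\sum_i\left(\binom{|\sigma_i|}{2}-2e(S_i)\right).$$

**Fact 1.** A plan can be completed to a fair partition whose cost is at most the value of the plan.

*Proof.* For each type, the number of vertices outside the seeds equals the number of free places. Fill these places arbitrarily and apply (1). ∎

## 3 The Fair Correlation Clustering Algorithm

Fix $\delta>0$ below a sufficiently small absolute constant, with $1/\delta$ an integer, and put $k=\delta^{-6}$. The notation $O(\cdot)$ hides absolute constants only. In statements about running time, $r$ and $\delta$ are fixed.

### 3.1 Preprocessing

We first set aside the nearly isolated near-cliques, where the optimum may pay very little. On the remaining vertices we can afford additive errors.

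**Atoms.** Consider the following conditions on a set $A$:

- (A1) $f(A)\le\delta^3|A|^2$.
- (A2) $|N(v)\triangle A|\le2\delta|A|$ for all $v\in A$.
- (A3) $|N(v)\triangle A|\ge\delta|A|/2$ for all $v\notin A$.

For $p\in V$, let $A_p=\{v:|N(v)\triangle N(p)|\le\delta d_p\}$. Among the sets $A_p$ that satisfy (A1)–(A3), choose a maximal disjoint family. Its members are the *atoms*. Let $W$ be the set of vertices in no atom.

**Blocks.** For an atom $A$, let $n_{vA}=|N(v)\cap A|$ and $F_A=\{v\in W:n_{vA}\ge d_v/30\}$. A vertex lies in at most $30$ sets $F_A$. Assign each atom independently and uniformly to one of $k$ *blocks*. If a vertex lies in $F_A\cap F_{A'}$ for two atoms of the same block, remove it from all the sets $F_A$.

**Balls.** For $w\in W$, define $B(w)$ using only vertices $v$ with $d_v\le24d_w$. Start with the vertices of this kind in $N(w)$. Then, for $257$ rounds, add every vertex of this kind that has at least $d_w/768$ positive neighbors in the current set. A round multiplies the size by at most $1+24\cdot768$. Hence $|B(w)|\le c_0d_w$ for an absolute integer constant $c_0$.

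**Bands.** Choose $\omega\in\{0,\dots,k-1\}$ uniformly. Partition $W$ into $O(\log n)$ *bands* according to the value of $\lfloor(\lfloor\log_{24}d_v\rfloor+\omega)/k\rfloor$. Put

$$c_1=(c_0+4k)24^k,\qquad \eta=\delta^6/c_1.$$

For a band $U$, put

$$\Delta_U=(c_0+4k)\max_{v\in U}d_v,\qquad H_U=6c_1|U|/\Delta_U.$$

Every $v\in U$ then satisfies $|B(v)|\le\Delta_U$ and $4kd_v\le\Delta_U\le c_1d_v$. Let $\Gamma=\sum_U|U|\Delta_U$.

**Cells.** For each band $U$, partition $\{\sigma\in\mathcal A:|\sigma|\le\Delta_U\}$ into *cells* of $\ell_1$-diameter at most $\eta\Delta_U/c_1$. A greedy net gives at most $J=(1+4c_1/\eta)^r$ cells, by the volume bound in an $r$-dimensional normed space. Fix a member $\sigma_\kappa$ of each cell $\kappa$. Cells of different bands are regarded as distinct.

**Guesses.** A *guess* consists of the following data.

- For each block $i$, a vector $\tau_i$ in the span of $\mathcal A$ with entries in $\{0,\dots,n\}$.
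- For each band $U$ and each of its cells $\kappa$, a nonnegative integer multiple $h_\kappa$ of $\lceil\eta|U|/(J\Delta_U)\rceil$. The numbers $h_\kappa$ of the band must sum to at most $H_U$.

Each $h_\kappa$ has at most $1+6c_1J/\eta$ possible values, so there are polynomially many guesses.

For each guess we compute a list $\Sigma$ of allowed profiles with sum $m(V)-\sum_i\tau_i$. For every cell $\kappa$, exactly $h_\kappa$ entries of $\Sigma$ are *reserved* for $\kappa$ and must belong to it. No entry is reserved twice. Dynamic programming over partial sums finds such a list that minimizes $P=\sum_{\sigma\in\Sigma}\binom{|\sigma|}{2}$. If there is no such list, we discard the guess.

### 3.2 An LP Formulation

Fix a guess. The LP has a part for each block and a part for each band.

**Block variables.** A *local plan* for an atom $A$ is a list of at most $30$ pairs $(S,\sigma)$, with disjoint seeds $S\subseteq A\cup F_A$ and $m(S)\le\sigma\in\mathcal A$. The vertices of $S\setminus A$ are its *guests*. Its *credit* is

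$$\hat e_A=\sum_S\left[\binom{|S\cap A|}{2}+\sum_{v\in S\setminus A}n_{vA}-|S\setminus A|\,|A\setminus S|\right]-|E^-(A)|.$$

We have $\sum_Se(S)\ge\hat e_A$. Deleting a guest $v$ lowers the credit by at most $n_{vA}$.

A *block plan* for block $i$ consists of a local plan for each of its atoms, such that all the profiles used sum to $\tau_i$. Its seeds are disjoint, because the sets $A\cup F_A$ in a block are disjoint. Its *price* is $\sum_\sigma\binom{|\sigma|}{2}-2\sum_A\hat e_A$.

Block plans correspond to source–sink paths in an acyclic graph of polynomial size. A path scans the atoms in turn, and scans each $A\cup F_A$ type by type. A node records:

- the position of the scan and the running sum of profiles;
- the profiles chosen for the current atom, with the intended sizes $|S\cap A|$ and $|S\setminus A|$;
- how many vertices of $A$, of $F_A$, and of the current type each seed has received.

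The price is additive along the path. The LP contains a unit flow in this graph, which describes a distribution over block plans. Let $\xi_{vA}$ be the probability that $v$ is a guest of $A$. Both $\xi_{vA}$ and the expected price are linear in the flow.

**Band variables.** A seed in a band $U$ has a *name* $(w,\kappa)$. Here $w\in U$ is its *root* and $\kappa$ is a cell of $U$. The variable $X_v$ is the name of the seed containing $v$, or $\bot$ if there is none.

We use $R$ levels of the Sherali–Adams hierarchy, where $R$ is a constant fixed in Lemma 6. That is, for every $Q\subseteq U$ with $|Q|\le R$, the LP contains a distribution over assignments to $(X_v)_{v\in Q}$, and these distributions have consistent marginals. They are supported on assignments with the following properties.

- If $X_v=(w,\kappa)$, then $v\in B(w)$. If moreover $w\in Q$, then $X_w=(w,\kappa)$.
- At most $h_\kappa$ distinct names with cell $\kappa$ occur.

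We write $\mu[\cdot]$ for these local probabilities. For every cell $\kappa$, every root $w$, and every event $\mathcal E$ that fixes fewer than $R$ variables, we require

$$\sum_{w'\in U}\mu[X_{w'}=(w',\kappa)]\le h_\kappa,\tag{2}$$

$$\sum_{v\in U}\mu[\mathcal E,\ X_v=(w,\kappa)]\;m(\{v\})\le\mu[\mathcal E]\,\sigma_\kappa.\tag{3}$$

Put $y_{uv}=\mu[X_u=X_v\ne\bot]$ if $u$ and $v$ are in the same band, and $y_{uv}=0$ otherwise. The parts of the LP are linked by

$$z_v:=\mu[X_v\ne\bot]+\sum_A\xi_{vA}\le1\qquad(v\in W).\tag{4}$$

**Objective.** We minimize $\Psi=\mathsf{Base}+\frac54\mathsf{Budget}$, where

$$\mathsf{Base}=|E^+|+P+\sum_{\text{blocks}}\mathbb E[\text{price}]-2\sum_{uv\in E^+(W)}y_{uv},$$

$$\mathsf{Budget}=\sum_{uv\in E^-(W)}y_{uv}+\frac12\sum_{v\in W}\left[\sum_{u:\,uv\in E^+(W)}(z_v-y_{uv})+\sum_An_{vA}(z_v-\xi_{vA})\right].$$

The first term estimates the value of the plan. The second will pay for the rounding.

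### 3.3 The Algorithm

Set

$$L=6c_1/\eta,\qquad K=\lceil2Le^{4L}/\eta\rceil,\qquad M=6c_1JK/\eta^2.$$

We ignore bands with $H_U<1$, since all their variables equal $\bot$.

In each other band we build a sequence of *pivots*, each carrying a *label*. A vertex may occur several times as a pivot. A root $w$ is *crowded* if more than $K$ terms of the sequence lie in $B(w)$. If $w$ is not crowded, the *label of the name* $\nu=(w,\kappa)$ is the label of the last pivot $p$ with $X_p=\nu$, if there is one. This label depends on at most $K$ variables. Names with crowded roots have no label. We may therefore define

$$a_{vj}=\sum_\nu\mu[X_v=\nu,\ \nu\text{ has label }j].$$

We refer to labels and blocks together as *bins*. For a block $i$, let $a_{vi}=\sum_{A\text{ in block }i}\xi_{vA}$. By (4), the vector $a_v$, indexed by all bins, satisfies $|a_v|\le z_v\le1$. For distinct bins $i$ and $j$, put

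$$\pi^v_{ji}=\frac12+\frac{a_{vj}-a_{vi}}4.$$

This will be the probability that $j$ wins $v$ against $i$. Note that $\pi^v_{ji}+\pi^v_{ij}=1$.

**Algorithm 1.** Run the preprocessing. For each guess whose LP is feasible, solve the LP and perform the following steps. Return the cheapest partition found.

1. **Label.** In each band $U$, let $T=\lceil L|U|/\Delta_U\rceil$ and choose $t\in\{0,\dots,T-1\}$ uniformly. Repeat $t$ times: choose $p\in U$ uniformly and append it as a pivot. It receives each existing label $j$ with probability $a_{pj}$, computed before the step. With the remaining probability it receives a new label.
2. **Form units.** A label is *heavy* if more than $K$ pivots carry it. If $|U|/\Delta_U>M$, each non-heavy label of the band is a *unit*. Otherwise all its non-heavy labels form one unit.
3. **Sample.** Independently, sample a block plan for each block, and disjoint labeled seeds for each unit using Lemma 6. A bin *requests* the vertices in its seeds.
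4. **Resolve overlaps.** For each pair of bins $i<j$, draw one uniform $\theta_{ij}\in[0,1]$. A vertex $v$ requested by both is deleted from its seed in $i$ if $\theta_{ij}<\pi^v_{ji}$. Otherwise it is deleted from its seed in $j$.
5. **Complete.** For each cell $\kappa$, discard band seeds until at most $h_\kappa$ with that cell remain. Match these to the entries of $\Sigma$ reserved for $\kappa$, and delete as few vertices as needed to make them fit. Give empty seeds to the other entries of $\Sigma$. Add the block plans and apply Fact 1.

After Step 4 the seeds are disjoint, and the profiles used in Step 5 sum to $m(V)$. So the output is always fair.

### 3.4 The Main Result

**Theorem 1.** For every fixed $r$ and $\epsilon>0$, there is a randomized polynomial-time algorithm for Fair Correlation Clustering on instances of rank at most $r$. It always returns a fair partition, and its expected cost is at most $(9/4+\epsilon)\,\mathrm{OPT}$.

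With $\ell$ overlapping colors, let the type of a vertex be its set of colors. Then $r\le2^\ell$.

**Corollary 1.** For every fixed number of possibly overlapping colors $V_1,\dots,V_\ell$, there is a $(9/4+\epsilon)$-approximation under the constraints $\beta_i|C|\le|V_i\cap C|\le\alpha_i|C|$. The bounds are part of the input and are not violated.

If every cluster must have the global proportions, then every allowed profile is a scalar multiple of $m(V)$. So $r=1$.

**Corollary 2.** For any number of disjoint colors in any proportions, there is a $(9/4+\epsilon)$-approximation in which every cluster has exactly these proportions.

A single type also gives $r=1$.

**Corollary 3.** There is a $(9/4+\epsilon)$-approximation for correlation clustering with any given set of allowed cluster sizes.

Theorem 1 follows from Theorems 2 and 3 of the next section.

## 4 Analysis

### 4.1 The Value of the LP

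This subsection proves the following theorem.

**Theorem 2.** In expectation over the blocks and bands, the smallest LP value over all guesses is at most $(9/4+O(\delta))\,\mathrm{OPT}$.

Fix an optimal fair partition. We first show that additive errors on $W$ are affordable.

**Lemma 1.** $\sum_{v\in W}d_v=O(\delta^{-5})\,\mathrm{OPT}$. Consequently $\eta\Gamma=O(\delta)\,\mathrm{OPT}$.

*Proof.* Let $p$ lie in an optimal cluster $C$ of size $s$. Call $p$ *good* if $f(C)\le\delta^5s^2$ and $|N(p)\triangle C|\le\delta^2s$. We show that every good $p$ lies in an atom.

Let $A=A_p$. Each $v\in C\setminus A$ has $|N(v)\triangle C|\ge\delta s/2$. Each $v\in A\setminus C$ has at least $s/2$ positive edges to $C$. Comparing with $f(C)$ gives $|A\triangle C|\le8\delta^4s$. Hence $|N(p)\triangle A|\le2\delta^2s$, and (A2) and (A3) follow from the definition of $A_p$. Also $f(A)\le f(C)+O(s\,|A\triangle C|)=O(\delta^4s^2)$, which gives (A1).

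By maximality, $A$ meets an atom $A'$. Applying (A2) to a common vertex gives $|A\triangle A'|=O(\delta s)$. So $|A\cap A'|\ge s/2$. By (A1), some $v\in A\cap A'$ has

$$|N(v)\triangle A|+|N(v)\triangle A'|=O(\delta^3s).$$

Therefore $|N(p)\triangle A'|=O(\delta^2s)$, and (A3) forces $p\in A'$.

It remains to sum the degrees of the vertices that are not good. We use $d_v\le s+|N(v)\triangle C|$. If $f(C)>\delta^5s^2$, the degrees in $C$ sum to at most $3\delta^{-5}f(C)$. If $|N(v)\triangle C|>\delta^2s$, then $d_v\le2\delta^{-2}|N(v)\triangle C|$. This proves the first claim. The second follows from $\Gamma\le c_1\sum_{v\in W}d_v$. ∎

We next choose a seed in each optimal cluster. Define

$$g(S)=2e(S)-\frac54f(S)=\frac92e(S)-\frac54\binom{|S|}{2}-\frac58\sum_{v\in S}(d_v-1).$$

A nonempty set $S$ is *compact* if $g(S)\ge g(S')$ for all $S'\subseteq S$.

**Lemma 2.** Let $S$ be compact, and let $s=|S|$.

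1. Every $v\in S$ has $|N(v)\cap S|\ge s/4$ and $s/4\le d_v\le6s$.
2. Every partition $S=Y\cup Z$ has $e(Y,Z)\ge|Y||Z|/16$.
3. If $S\subseteq W$, then $S\subseteq B(w)$ for every $w\in S$.

*Proof.* (1) Let $q=|N(v)\cap S|-1$. The inequality $g(S)\ge g(S\setminus\{v\})$ reads

$$\tfrac92q\ge\tfrac54(s-1)+\tfrac58(d_v-1).$$

Using $q\le s-1$ gives $d_v\le6s$. Using $q\le d_v-1$ gives $q\ge\frac{10}{31}(s-1)$, so $q+1\ge s/4$.

(2) Assume $|Y|\le|Z|$. We have $\sum_{v\in Y}(d_v-1)\ge2e(Y)+e(Y,Z)$ and $e(Y)\le\binom{|Y|}2$. Hence

$$0\le g(S)-g(Z)\le|Y|^2+\tfrac{31}8e(Y,Z)-\tfrac54|Y||Z|\le\tfrac{31}8e(Y,Z)-\tfrac14|Y||Z|.$$

(3) By part 1, every $v\in S$ has $d_v\le24d_w$. Let $Y$ be the part of $S$ already in the ball, so $|Y|\ge s/4$, and let $Z=S\setminus Y$. By part 2, at least $|Z|/32$ vertices of $Z$ have at least $|Y|/32\ge d_w/768$ positive neighbors in $Y$. So each round adds more than $s/256$ vertices of $S$ as long as $|Z|>s/8$. Once $|Z|\le s/8$, every vertex of $Z$ has at least $s/8$ positive neighbors in $Y$, and one more round suffices. ∎

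**Lemma 3.** Suppose a compact set $S$ meets an atom $A$. Then $|S\cap A|\ge|A|/30$ and $|S\setminus A|\le960\delta^3|A|$. Moreover $S\setminus A\subseteq F_A$, where $F_A$ is taken before any removals.

*Proof.* Let $u\in S\cap A$ and $s=|S|$. By (A2) and Lemma 2, $s\ge d_u/6\ge|A|/7$ and

$$|S\cap A|\ge s/4-2\delta|A|\ge\max\{s/5,\ |A|/30\}.$$

Lemma 2 and (A1) give $|S\cap A||S\setminus A|/16\le2f(A)\le2\delta^3|A|^2$. This proves the bound on $|S\setminus A|$.

In particular, $|S\setminus A|<s/20$. So $S$ meets no other atom, since that atom would also contain at least $s/5$ of its vertices. Finally, each $v\in S\setminus A$ has $n_{vA}\ge s/4-s/20\ge d_v/30$. ∎

For each optimal cluster $C$, choose $S\subseteq C$ maximizing $g$, and form the plan with pairs $(S,m(C))$. Each seed is empty or compact. Since $g(S)\ge g(C)$, equation (1) gives

$$\text{value}+\frac54\sum_Sf(S)\le\frac94\,\mathrm{OPT}.\tag{5}$$

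The value is at least the number of positive edges that lie inside no seed. So this number and $\sum_Sf(S)$ are both $O(\mathrm{OPT})$.

By Lemma 3, the seeds that meet an atom form a local plan for it, with $F_A$ taken before removals. All other seeds lie in $W$. We can therefore evaluate $\Psi$ on this plan. Here $y_{uv}$ indicates that $u$ and $v$ share a seed contained in $W$, and $\xi$ and $z$ are the corresponding indicators. The term $P$ accounts for the profiles outside the local plans.

**Lemma 4.** This plan has $\Psi\le(9/4+O(\delta))\,\mathrm{OPT}$.

*Proof.* Let $u_A$ count the pairs in an atom $A$ that share no seed, and let $u_A^-$ count the negative ones. Summing over the seeds that meet $A$, we have

$$\sum_Se(S)-\hat e_A\le u_A^-+\sum_S|S\setminus A||A\setminus S|+\sum_S|S\setminus A|^2.\tag{6}$$

A seed inside $W$ contributes exactly $f(S)$ to $\mathsf{Budget}$. A seed that meets $A$ contributes at most $f(S)+|S\setminus A|^2$. By (5), it suffices to show that each of the three terms on the right of (6) sums over the atoms to $O(\delta)\,\mathrm{OPT}$.

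*First term.* Partition $A$ into the sets $S\cap A$ and singletons. Let $q$ be the number of vertices outside the largest part. Every vertex is separated from at least $q$ others, so $u_A\ge q|A|/2$. Every separated pair has an endpoint outside the largest part, so (A2) gives $u_A^-\le2\delta q|A|\le4\delta u_A$. Since $\sum_A(u_A-u_A^-)=O(\mathrm{OPT})$, we get $\sum_Au_A=O(\mathrm{OPT})$, and the bound follows.

*Second term.* Lemma 3 gives $|S\setminus A|\le\delta|S\cap A|$. Also $\sum_S|S\cap A||A\setminus S|\le2u_A$.

*Third term.* For $v\in S\setminus A$, condition (A3) gives

$$\delta|A|/2\le|N(v)\triangle S|+|A\setminus S|+|S\setminus A|.$$

Since $|S\setminus A|\le\delta^2|A|/4$, it follows that $|S\setminus A|\le\delta\,(|N(v)\triangle S|+|A\setminus S|)$. Summing over $v$ gives

$$|S\setminus A|^2\le2\delta f(S)+\delta|S\setminus A||A\setminus S|.$$

Both terms on the right have already been bounded. ∎

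*Proof of Theorem 2.* We turn the plan into an integral LP solution by deleting vertices from seeds. Deleting $v\in W$ raises $\Psi$ by at most $3d_v$.

First, delete the guests that were removed from the sets $F_A$, and empty every seed in $W$ that meets two bands. A guest is removed with probability at most $\binom{30}2/k$. The degrees in a compact set are within a factor $24$ of each other, so it meets two bands with probability at most $1/k$. By Lemma 1, the expected increase is $O(\delta)\,\mathrm{OPT}$.

Second, empty every seed $S\subseteq W$ whose cluster $C$ has $|C|>k|S|$. This costs at most $18|S|^2$, while $f(C)\ge(k-6)|S|^2/2$. The total increase is $O(\mathrm{OPT}/k)$.

Now consider a band $U$. Each remaining nonempty seed has at least $\Delta_U/(6c_1)$ vertices, so there are at most $H_U$ of them. Each has $|C|\le k|S|\le\Delta_U$, so $m(C)$ belongs to a cell $\kappa$. Deleting at most $\eta\Delta_U/c_1$ vertices ensures $m(S)\le\sigma_\kappa$. Then empty at most $\eta|U|/(J\Delta_U)$ seeds per cell, so that the number left is a permitted value $h_\kappa$. These changes cost $O(\eta|U|\Delta_U)$, which sums to $O(\delta)\,\mathrm{OPT}$ by Lemma 1.

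Choose any vertex of each remaining seed as its root. By Lemma 2, the seed lies in the ball of its root. Let $\tau_i$ be the sum of the profiles in the local plans of block $i$. The other profiles form a valid choice of $\Sigma$, so the computed $P$ is no larger than that of the plan. We have obtained a feasible LP solution for this guess, and Lemma 4 bounds its value. ∎

### 4.2 The Cost of Rounding

This subsection proves the following theorem.

**Theorem 3.** Given a feasible LP solution of value $\Psi$, Steps 1–5 produce a fair partition of expected cost at most $\Psi+O(\eta\Gamma)$.

Fix a band $U$ with $H_U\ge1$, and write $\Delta=\Delta_U$. Then $T\le2L|U|/\Delta$. For $u,v\in U$, define a vector $\mathbf y=(y_j)$ indexed by bins. For a label $j$, let

$$y_j=y_{uv,j}=\sum_\nu\mu[X_u=X_v=\nu,\ \nu\text{ has label }j].$$

For a block $j$, let $y_j=0$. Put

$$\bar y=|\mathbf y|,\qquad\alpha=a_v-\mathbf y,\qquad\beta=a_u-\mathbf y.$$

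The vectors $\alpha$ and $\beta$ are nonnegative, and

$$|\alpha|\le z_v-y_{uv}\le1-\bar y.\tag{7}$$

We also write $y_{uv}=\bar y+y^0_{uv}+y^c_{uv}$. Here $y^c_{uv}$ comes from names with crowded roots, and $y^0_{uv}$ from the other unlabeled names. Finally, define

$$D_{uv}=\bar y^2-\|\mathbf y\|^2+2\bar y\sum_{\text{labels }j}\alpha_ja_{uj}-2\langle\alpha,\mathbf y\rangle.$$

Sums over $u\ne v$ range over ordered pairs in $U$.

**Lemma 5.** After Step 1, each of the following has expectation at most $\eta|U|\Delta$:

$$\sum_{u\ne v}\Big(\tfrac58D_{uv}+y^0_{uv}\Big),\qquad\sum_{u\ne v}y^c_{uv},\qquad\sum_{j\text{ heavy}}\ \sum_{u\ne v}y_{uv,j}.$$

*Proof.* Run the process for all $T$ steps, and consider the potential

$$\Phi=\sum_{v\in U}\Big(\tfrac58\|a_v\|^2+|a_v|\Big)\in[0,2|U|].$$

Divide each step into two halves. The first adds the pivot and keeps the old set of crowded roots. The second updates that set.

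Suppose the new pivot is $u$ and it receives label $j$. The first half replaces $a_v=\alpha+\mathbf y$ by $\alpha+(\bar y+y^0_{uv})\mathbf e_j$, where $\mathbf e_j$ is the unit vector. Averaging over $j$, the term of $v$ in $\Phi$ changes by at least $\frac58D_{uv}+y^0_{uv}$. For $v=u$ this is nonnegative, since $\alpha$ is then supported on blocks.

The second half only decreases entries of $a_v$. Each root becomes crowded at most once, so these decreases total at most $1$ for each $v$ over the whole process. They lower $\Phi$ by at most $\frac94|U|$.

Hence the expected changes in the first halves total at most $5|U|$. The pivot is uniform in $U$, and the stopping time is uniform among $T$ values. So the first sum has expectation at most $5|U|^2/T\le5|U|\Delta/L\le\eta|U|\Delta$.

By Markov's inequality, a given root is crowded with probability at most $T\Delta/(|U|K)\le2L/K\le\eta$. For every name $\nu$, we have $\sum_u\mu[X_u=X_v=\nu]\le\Delta\,\mu[X_v=\nu]$. This gives the second bound.

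Let $N_j$ be the number of pivots with label $j$. A name with label $j$ is carried by one of these pivots. So $\sum_va_{vj}\le N_j\Delta$ and $\sum_{u\ne v}y_{uv,j}\le N_j\Delta^2$. The next pivot therefore receives label $j$ with probability at most $N_j\Delta/|U|$. It follows that one step increases $Q=\sum_jN_j^2$ by at most $1+2Q\Delta/|U|$ in expectation. Thus

$$\mathbb E[Q]\le T(1+2\Delta/|U|)^T\le Te^{4L}.$$

The third sum is at most $\Delta^2Q/K$, and the choice of $K$ finishes the proof. ∎

The next lemma supplies the sampling procedure of Step 3.

**Lemma 6.** Let $R$ be sufficiently large in terms of $r$ and $\delta$. For each unit, one can sample in polynomial time a family of disjoint seeds with distinct names and with labels in the unit, such that:

1. A seed with name $(w,\kappa)$ lies in $B(w)$ and has profile at most $\sigma_\kappa$.
2. There are no more seeds than pivots in the unit, and at most $h_\kappa$ seeds have cell $\kappa$. A name $\nu$ is used with probability at most $\mu[\nu\text{ has a label in the unit}]$.
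3. Label $j$ requests $v$ with probability at most $a_{vj}$.
4. Let $\hat y_{uv,j}$ be the probability that $u$ and $v$ share a seed with label $j$. Then
$$\sum_{j\text{ in the unit}}\ \sum_{u\ne v}|\hat y_{uv,j}-y_{uv,j}|\le\eta\Delta^2/L.$$

*Proof.* We reveal variables one at a time, each according to its conditional distribution. By consistency, averaging a conditional probability over the revealed values recovers the unconditional probability, as long as at most $R$ variables are involved.

The unit has at most $K'=\lceil2LM\rceil$ pivots. Reveal their variables. Then, for each uncrowded root $w$ that has appeared, reveal the variables of all pivots in $B(w)$. This uses at most $K'(K+1)$ variables. It determines the set $\mathcal N$ of names whose label is in the unit, together with their labels. We create seeds only for these names, which proves part 2.

Let $B$ be the set of vertices of $U$ in the balls of the roots of these names, so $|B|\le K'\Delta$. For $v\in B$, let $Z_v=X_v$ if $X_v\in\mathcal N$, and $Z_v=\bot$ otherwise. We use three constants $\gamma$, $R_0$ and $\Delta_0$, chosen at the end.

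If $\Delta\le\Delta_0$, reveal all variables of $B$ and output the seeds described by $Z$. By (3), all claims then hold with no error.

Otherwise, choose $i\in\{0,\dots,R_0-1\}$ uniformly, and reveal $Z$ at $i$ independent uniform vertices of $B$. For independent uniform $u,v\in B$, the conditional mutual information of $Z_u$ and $Z_v$ equals, on average, the drop in the conditional entropy of $Z_v$ between steps $i$ and $i+1$. These drops sum to at most $\ln(K'+1)$. By Pinsker's inequality, the conditional law of $(Z_u,Z_v)$ is on average within total variation distance $\sqrt{\ln(K'+1)/R_0}$ of the product of its marginals.

By (3), the conditional marginals form a fractional assignment of vertices to names that respects the capacity for every type. Round the types independently of one another, as follows.

- If a type has at most $\gamma\Delta$ vertices in $B$, its fractional assignment lies in a bipartite $b$-matching polytope. Decompose it into integral assignments and sample one.
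- For each of the at most $K'/\gamma$ other types, round the vertices independently and then delete any excess over the capacities. By the variance bound, the expected excess is at most $\sqrt\Delta$ per type and name.

Parts 1 and 3 follow. Before the deletions, the marginals are exact, and all but $\gamma K'\Delta^2$ ordered pairs are rounded independently. Each deletion affects at most $2\Delta$ ordered pairs. So the sum in part 4 is

$$O\!\left(K'^2\Delta^2\sqrt{\ln(K'+1)/R_0}+\gamma K'\Delta^2+K'^2\Delta^{3/2}/\gamma\right).$$

Choose $\gamma$ small, and then $R_0$ and $\Delta_0$ large, to make this at most $\eta\Delta^2/L$. Any $R\ge K'(K+1+\Delta_0)+R_0+K+3$ suffices. ∎

We will charge the following amount to the endpoint $v$ of a positive edge $uv$ for Step 4:

$$\lambda_{uv}=\frac{\bar y^2-\|\mathbf y\|^2}{2}+\sum_j\alpha_j\sum_{i\ne j}y_i\left(1+\frac{a_{vj}-a_{vi}+y_j}{2}\right).$$

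The next lemma compares this charge with $D_{uv}$. It is the source of the ratio $9/4$.

**Lemma 7.** For all distinct $u,v\in U$,

$$\lambda_{uv}\le\tfrac58\,(z_v-y_{uv}+D_{uv})\qquad\text{and}\qquad D_{uv}+D_{vu}\ge-2y_{uv}.$$

*Proof.* For the second inequality, use $\bar y\ge y_j$, $a_{uj}\ge\beta_j$ and $a_{vj}\ge\alpha_j$. Since $\alpha_j,\beta_j\in[0,1]$, we get

$$D_{uv}+D_{vu}\ge-2\sum_jy_j(\alpha_j+\beta_j-2\alpha_j\beta_j)\ge-2\bar y\ge-2y_{uv}.$$

For the first inequality, by (7) it suffices to show $\lambda_{uv}\le\frac58(|\alpha|+D_{uv})$. Let $x=1-\bar y$. Since $a_{uj}\ge y_j$,

$$D_{uv}\ge\bar y^2-\|\mathbf y\|^2-2x\langle\alpha,\mathbf y\rangle.$$

If $x=0$, then $\alpha=0$ and the claim is immediate. Assume $x>0$. For a bin $j$, put

$$b=y_j,\qquad s=\bar y-b,\qquad\rho=\sum_{i\ne j}y_i^2\in[0,s^2].$$

Then $b+s+x=1$ and $\bar y^2-\|\mathbf y\|^2=2bs+s^2-\rho$.

We have $a_{vj}\le b+x$ and $a_{vi}\ge y_i$. So the coefficient of $\alpha_j$ in $\lambda_{uv}$ is at most $s(1+b+x/2)-\rho/2$. Using $|\alpha|\le x$, we obtain

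$$\tfrac58(|\alpha|+D_{uv})-\lambda_{uv}\ge\sum_j\alpha_jG_j,$$

where

$$G_j=\frac58+\frac{2bs+s^2-\rho}{8x}-s\Big(1+b+\frac x2\Big)+\frac\rho2-\frac54xb.$$

We show that $G_j\ge0$.

**Case $x\ge1/4$.** The coefficient of $\rho$ is nonnegative, so we may set $\rho=0$. Substituting $s=1-x-b$ gives

$$8x\,G_j\ge(1-5x+5x^2+4x^3)+2x^2b+(8x-1)b^2.$$

The last two terms are nonnegative. The first equals

$$x\left(2x-\tfrac34\right)^2+\left(8x^2-\tfrac{89}{16}x+1\right),$$

which is positive because $(89/16)^2<32$.

**Case $x<1/4$.** The coefficient of $\rho$ is negative, so we may set $\rho=s^2$. Since $bs/(4x)\ge bs$,

$$G_j\ge\Big(\frac18-\frac{sx}2\Big)+\Big(\frac{(1-s)^2}2-\frac54xb\Big).$$

The first bracket is nonnegative. So is the second, because $xb\le(x+b)^2/4=(1-s)^2/4$. ∎

*Proof of Theorem 3.* We bound the amount by which the value of the final plan exceeds $\mathsf{Base}$. We first condition on Step 1.

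**Positive edges in a band.** Fix such an edge $uv$. Write $\hat y_j=\hat y_{uv,j}$, and set $\hat y_j=0$ for blocks and heavy labels. Suppose $u$ and $v$ share a seed with label $i$. The two vertices use the same threshold in the contest between $i$ and another bin $j$. So this contest deletes at least one of them from the seed with probability at most

$$a_{uj}\pi^u_{ji}+a_{vj}\pi^v_{ji}-\hat y_j\min\{\pi^u_{ji},\pi^v_{ji}\}.\tag{8}$$

If $j$ is outside the unit of $i$, this follows from independence and inclusion–exclusion. If $j$ is in that unit, it requests neither vertex, and (8) is nonnegative.

The events that the edge survives in different labels are disjoint. We apply a union bound over $j$ and sum over $i$. We then replace $\hat{\mathbf y}$ by $\mathbf y$, which changes the bound by $O(\|\hat{\mathbf y}-\mathbf y\|_1)$. Thus the probability $q_{uv}$ that the edge lies inside a band seed after Step 4 satisfies

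$$2(\bar y-q_{uv})\le2\sum_{i\ne j}y_i\Big(\alpha_j\pi^v_{ji}+\beta_j\pi^u_{ji}+y_j\max\{\pi^u_{ji},\pi^v_{ji}\}\Big)+O(\|\hat{\mathbf y}-\mathbf y\|_1).$$

By the definition of $\pi$,

$$2\max\{\pi^u_{ji},\pi^v_{ji}\}\le\pi^u_{ji}+\pi^v_{ji}+\tfrac14(\alpha_i+\alpha_j+\beta_i+\beta_j).$$

Also $\sum_{i\ne j}y_iy_j\pi^v_{ji}=(\bar y^2-\|\mathbf y\|^2)/2$, and likewise for $u$. Substituting these gives

$$2(y_{uv}-q_{uv})\le\lambda_{uv}+\lambda_{vu}+2y^0_{uv}+2y^c_{uv}+O(\|\hat{\mathbf y}-\mathbf y\|_1).$$

Sum this over $E^+(U)$ and apply the first inequality of Lemma 7. The second inequality of that lemma, applied to the negative pairs, gives

$$\sum_{uv\in E^+(U)}\Big(\tfrac58(D_{uv}+D_{vu})+2y^0_{uv}\Big)\le\sum_{u\ne v}\Big(\tfrac58D_{uv}+y^0_{uv}\Big)+\frac54\sum_{uv\in E^-(U)}y_{uv}.$$

Now average over Step 1. There are at most $T\le2L|U|/\Delta$ units, so Lemmas 5 and 6 yield

$$\mathbb E\sum_{uv\in E^+(U)}2(y_{uv}-q_{uv})\le\frac58\sum_{uv\in E^+(U)}(z_u+z_v-2y_{uv})+\frac54\sum_{uv\in E^-(U)}y_{uv}+O(\eta|U|\Delta).\tag{9}$$

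**Guests.** Let $v\in F_A$, where $A$ is in block $i$, and let $\xi=\xi_{vA}$. No other atom of the block can request $v$, so $a_{vi}=\xi$. Hence $\pi^v_{ji}\le(3-2\xi)/4$ for all $j\ne i$. Deleting $v$ raises the price by at most $2n_{vA}$. The expected increase due to $v$ and $A$ is therefore at most

$$2n_{vA}\,\xi\sum_{j\ne i}a_{vj}\pi^v_{ji}\le\frac{\xi(3-2\xi)}2\,n_{vA}(z_v-\xi)\le\frac58\,n_{vA}(z_v-\xi).\tag{10}$$

Summing (9) over the bands and (10) over the guests gives at most $\frac54\mathsf{Budget}+O(\eta\Gamma)$.

**Step 5.** Let $Y_\kappa$ be the number of sampled seeds with cell $\kappa$. If $|U|/\Delta\le M$, the band has one unit, and $Y_\kappa\le h_\kappa$.

Otherwise, given Step 1, $Y_\kappa$ is a sum of independent variables in $[0,K]$. A name $(w,\kappa)$ can have a label only if $X_w=(w,\kappa)$. So Lemma 6 and (2) give $\mathbb E[Y_\kappa]\le h_\kappa$, and the variance is at most $Kh_\kappa$. The expected number of discarded seeds is at most

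$$\sum_\kappa\sqrt{Kh_\kappa}\le\sqrt{JKH_U}\le\eta|U|/\Delta,$$

by the choice of $M$. Each discarded seed costs at most $\Delta^2$.

Finally, at most $H_U$ seeds are matched to reserved profiles. Each loses at most $\eta\Delta/c_1$ vertices, at a cost of at most $2\Delta$ per vertex. So Step 5 costs $O(\eta\Gamma)$ in expectation over all bands. Fact 1 completes the proof. ∎

### 4.3 Proof of Theorem 1

There are polynomially many guesses, and each LP has polynomial size. The all-zero guess is always feasible, so the algorithm always returns a fair partition. By Theorems 2 and 3 and Lemma 1, its expected cost is at most $(9/4+O(\delta))\,\mathrm{OPT}$. Choosing $\delta$ small enough in terms of $\epsilon$ proves the theorem. ∎

## 5 Hardness for an Unbounded Number of Colors

We now show that Corollary 1 needs a bound on the number of colors.

**Theorem 4.** For every $\epsilon>0$, it is NP-hard to approximate Fair Correlation Clustering with constraints $|V_i\cap C|\le\alpha_i|C|$ within a factor $n^{1-\epsilon}$, when the number of colors is part of the input. This holds even if the colors are disjoint, each $1/\alpha_i$ is an integer, and the positive edges form disjoint cliques.

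*Proof.* We reduce from the following NP-hard problem [21]: given a graph $H$ on $\{1,\dots,m\}$ with maximum degree $3$ and an integer $t\le m$, decide whether $H$ has a vertex cover of size $t$.

**Construction.** Assign distinct odd primes of polynomial size to the vertices and edges of $H$. Write $p_e$ for the prime of edge $e$. Let $Q_j$ be the product of the primes of vertex $j$ and its incident edges, and let $Q_0=1$. Put $Z=\max_jQ_j$, which is polynomial in $m$. Multiply each $Q_j$ by a power of two to get $s_j\in[Z,2Z)$. The numbers $s_0,\dots,s_m$ are distinct, and $p_e$ divides $s_j$ exactly when $j$ is an endpoint of $e$.

Let $q\ge100m$ be an integer. The positive edges form disjoint cliques $D_0,\dots,D_m$, where

$$|D_0|=qs_0-1+t,\qquad|D_j|=qs_j-1\quad(j\ge1).$$

There are three kinds of colors:

- a *neutral* color with bound $1$;
- for each edge $e$, an *edge color* with bound $1/(qp_e)$;
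- for each $j\in\{0,\dots,m\}$, a *guard color* with bound $1/(qs_j-1)$.

The *capacity* of a set of size $s$ for a color with bound $\alpha$ is $\lfloor\alpha s\rfloor$. Fill each clique to its capacity with every non-neutral color. Put one extra vertex of each edge color in $D_0$. This colors $O(mZ)$ vertices per clique, and for large $q$ there is room for them. All other vertices are neutral.

Consider the capacities of a set of size $qs_j+x$ as $x$ ranges over the integers in $[-q/2,q/2]$. They change in only two ways:

- The capacity for guard color $j$ rises by one when $x$ reaches $-1$.
- The capacity for each edge incident to $j$ rises by one when $x$ reaches $0$.

Indeed, the only multiple of $q$ in this range of sizes is $qs_j$. For the guard colors, we use that the $s_i$ are distinct and that $2s_i>s_j$.

**A cover gives a cheap partition.** Take a cover with exactly $t$ vertices. Move one neutral vertex from $D_0$ to each clique of the cover. For each edge, swap its extra vertex with a neutral vertex in the clique of a covering endpoint. The resulting partition is fair. At most $4m$ vertices move, and all cliques and clusters have size at most $2qZ$. So the cost is at most $16mqZ$.

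**A cheap partition gives a cover.** Suppose a fair partition costs less than $q^2Z/64$. Let $C_j$ be a cluster containing a largest part of $D_j$. At least $|D_j\setminus C_j|\,|D_j|/2$ edges of $D_j$ are cut, so

$$\sum_j|D_j\setminus C_j|<q/16.$$

The clusters $C_j$ are distinct, since joining two largest parts would cost at least $q^2Z^2/4$. Write $|C_j|=|D_j|+x_j$. Then $|x_j|<q/16$ and $\sum_jx_j\le0$. Every other cluster has fewer than $q/16$ vertices, so it contains only neutral vertices.

The guard colors force $x_j\ge0$ for $j\ge1$, and $x_0\ge-t$. Hence at most $t$ indices $j\ge1$ have $x_j>0$. Each edge color has one more vertex than the original cliques can hold. So some endpoint $j$ of each edge has $x_j>0$, and these indices form a cover.

**The gap.** The two costs differ by a factor $q/(1024m)$, while $n\le2(m+1)qZ$. If $q$ is a sufficiently large polynomial in $m$, this factor exceeds $n^{1-\epsilon}$. Under upper bounds, a fair partition exists exactly when $V$ itself is a fair cluster, which is easy to test. So the hardness holds for feasible instances. ∎
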